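\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pinf}{\hat p_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{prf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{The Worst-Case Effect of Impulse Maintenance on a Redundant Reparable System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The impulse control of Hu, Lai, Xu and Zheng replaces failed devices instantly by new ones. We show that it can nevertheless lower the long-run performance of a redundant system, and we find the largest possible loss. Consider $n$ devices with constant failure rates and a nonnegative, nondecreasing, submodular measure of performance. Every nonanticipating replacement policy retains at least the fraction $(1+\frac12+\dots+\frac1n)/n$ of the uncontrolled steady-state performance. This constant is sharp for parallel systems. For any other coherent structure no positive fraction is guaranteed, if the devices and their schedules may differ. We then consider $n$ identical devices in parallel under a common open-loop impulse policy. No loss occurs if the steady-state failure probability of a device is at most $1/n$. The critical value of the product of the failure rate and the maximal repair time is asymptotic to $\sigma_*/n$ as $n\to\infty$, with an explicit constant $\sigma_*\approx 3.27$.
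\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Maintenance and redundancy are the two standard ways to raise the availability of a reparable system (cf.~\cite{BP,RH}). This paper studies how they interact. Each device follows the model of Chung \cite{Chung} with a single failure mode,
\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda p_0(t)+\int_0^l\mu(x)p_1(x,t)\,dx, \label{eq1}\\
&\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}=-\mu(x)p_1(x,t), \label{eq2}
\end{align}
subject to
\begin{equation}
p_1(0,t)=\lambda p_0(t),\qquad p_0(0)=1,\qquad p_1(x,0)=0. \label{BCIC}
\end{equation}
The device is good at time $t$ with probability $p_0(t)$, and $p_1(\cdot,t)$ is the density of the elapsed repair time $x\in[0,l]$, where $l<\infty$. Its failure probability is $\hat p_1(t)=\int_0^lp_1(x,t)\,dx$. The failure rate $\lambda>0$ is constant, and the repair rate $\mu\ge0$ satisfies
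\begin{equation}
\int_0^{l'}\mu(x)\,dx<\infty\quad(l'<l),\qquad \int_0^l\mu(x)\,dx=\infty. \label{Assp}
\end{equation}
We write
\begin{equation}
\bar F(x)=e^{-\int_0^x\mu},\qquad \kappa=\lambda\bar F,\qquad
\rho=\int_0^l\kappa(x)\,dx,\qquad \pinf=\frac{\rho}{1+\rho}, \label{notation}
\end{equation}
with $\bar F=0$ on $[l,\infty)$. The \emph{load} $\rho$ is the ratio of the mean repair time to the mean time to failure.

Well-posedness and stability of this model were established by Xu, Yu and Zhu \cite{XYZ} and by Hu, Xu, Yu and Zhu \cite{HXYZ}, and Hu \cite{Hu} treated finite $l$. In particular, $\hat p_1(t)\to\pinf$ in the absence of control. Hu, Lai, Xu and Zheng \cite{HLXZ} introduced an impulse control: at a prescribed time $t_i$, a failed device with elapsed repair time $x$ is replaced with probability $b_i(x)$. They studied existence and first-order conditions for minimizers of
\begin{equation}
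J=\frac12\int_0^T\hat p_1(t)^2\,dt+\frac12\sum_i\beta_i\int_0^lb_i(x)^2\,dx+\frac12\hat p_1(T)^2. \label{cost}
\end{equation}
Later, Adu and Hu \cite{AH1,AH2} obtained bilinear controllability by time-dependent repair rates. For the ergodic behavior of renewal equations with time-dependent rates, see \cite{BCG}.

The integrand $\hat p_1(t)^2$ in \eqref{cost} is the probability that two independent devices, maintained on the same schedule, are both down. Thus \eqref{cost} measures the downtime of a parallel pair. Since an impulse only turns failed devices into good ones, one expects it to be beneficial when it is free, that is, when $\beta_i=0$. We ask whether this is so. \emph{Can free replacement of failed devices lower the long-run performance of a redundant system, and by how much?}

It can, because it synchronizes the devices and makes their working periods overlap. Let $H_n=1+\frac12+\dots+\frac1n$. Our results are the following.
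\begin{enumerate}
\item Let $n$ devices have arbitrary rates as above, and let performance be a nonnegative, nondecreasing, submodular function of the set of good devices. Every nonanticipating policy, including feedback policies, retains at least the fraction $H_n/n$ of the uncontrolled steady-state performance (Theorem~\ref{T:main}).
\item The constant is sharp for identical devices in parallel under periodic impulses. For the pair described by \eqref{cost}, up to one quarter of the availability can be lost, and no more. For every coherent structure other than the parallel one, suitable devices and schedules make the retained fraction arbitrarily small (Theorem~\ref{T:sharp}).
\item For $n\ge2$ identical devices in parallel under a common impulse policy, there is no loss if $\pinf\le1/n$ (Theorem~\ref{T:safe}). The infimum $\Lambda_n$ of the values of $\lambda l$ at which a loss is possible satisfies $n\Lambda_n\to\sigma_*\approx3.27$ (Theorem~\ref{T:critical}).
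\end{enumerate}

Some related effects are well known. In periodically tested safety systems, simultaneous tests give a redundant group a lower availability than staggered tests \cite[Chapter~10]{RH}. That comparison is between two schedules, whereas ours is with no intervention at all. Maintenance that takes a working unit out of service need not be beneficial, and \cite{CCV} gives a criterion for a two-unit standby system. Here a working device is never touched. The closest result in spirit is Graham's sharp bound for multiprocessor anomalies \cite{Graham}, where shortening tasks can lengthen a schedule. We know of no earlier result of this kind for shortened repairs. For a parallel system, the fact that each device separately gains availability guarantees only the fraction $1/n$.

Section~\ref{sec:design} describes the controlled system and its basic estimates. Section~\ref{sec:loss} proves the sharp bound on the loss, and Section~\ref{sec:load} studies the critical load.

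\section{Impulse Control of a Redundant System}
\label{sec:design}

An \emph{impulse policy} consists of times $0<t_1<t_2<\cdots$ without a finite accumulation point and measurable functions $b_i\colon[0,l]\to[0,1]$. As in \cite{HLXZ}, the state follows \eqref{eq1}--\eqref{BCIC} between the impulses, is left continuous, and jumps according to
\begin{equation}
\begin{aligned}
p_0(t_i^+)&=p_0(t_i)+\int_0^lb_i(x)p_1(x,t_i)\,dx,\\
p_1(x,t_i^+)&=(1-b_i(x))p_1(x,t_i).
\end{aligned} \label{jump}
\end{equation}
We call $b_i\equiv1$ a \emph{total replacement}. In all our examples the $b_i$ of a device equal one fixed continuous function, so they are admissible in the sense of \cite{HLXZ}.

Extend $b_i$ by zero beyond $l$ and put
\[
\chi(t,s)=1-\prod_{s<t_i<t}\bigl(1-b_i(t_i-s)\bigr).
\]
This function takes values in $[0,1]$ and is nondecreasing in $t$. Integration along characteristics and the conservation law $p_0+\hat p_1=1$ give
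\begin{equation}
\hat p_1(t)=1-p_0(t)=\int_0^tp_0(s)\,\kappa(t-s)\bigl(1-\chi(t,s)\bigr)\,ds. \label{Volterra}
\end{equation}
This Volterra equation has a bounded kernel, so it determines $p_0$. Define
\begin{equation}
\zeta(t)=1-\frac{\hat p_1(t)}{\pinf},\qquad
\omega(t)=\frac1{\pinf}\int_0^tp_0(s)\,\kappa(t-s)\,\chi(t,s)\,ds. \label{zeta}
\end{equation}
The function $\zeta$ is left continuous and has only upward jumps. Hence it is lower semicontinuous. We write $\zeta_\pm=\max\{\pm\zeta,0\}$ and $(\kappa*\zeta)(t)=\int_0^t\kappa(t-s)\zeta(s)\,ds$.

\begin{lemma}
\label{L:basic}
For every impulse policy and $0\le s<t$,
\begin{align}
&\zeta(t)+(\kappa*\zeta)(t)=\omega(t)+\frac1\rho\int_t^\infty\kappa(x)\,dx\ge0, \label{basic1}\\
&\zeta(s)-\zeta(t)\le\frac1{\pinf}\int_s^tp_0(v)\,\kappa(t-v)\,dv, \label{basic2}\\
&-\frac{\rho}{2+\rho}\le\zeta(t)\le1. \label{basic3}
\end{align}
\end{lemma}

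\begin{prf}
Substituting $p_0=\pinf(1/\rho+\zeta)$ in the term $\kappa*p_0$ of \eqref{Volterra} gives \eqref{basic1}. Now fix $t$ and let
\[
N(s)=1-\int_0^sp_0(v)\,\kappa(t-v)\bigl(1-\chi(t,v)\bigr)\,dv.
\]
The kernel is nonincreasing in $t$, so $N(s)\ge p_0(s)$, while $N(t)=p_0(t)$. Thus $p_0(s)-p_0(t)\le N(s)-N(t)$, which yields \eqref{basic2}. Moreover, $N'(s)\ge-\kappa(t-s)N(s)$ and $N(0)=1$. It follows that
\[
p_0(t)\ge e^{-\rho}\ge\frac{2-\rho}{2+\rho}.
\]
This is the lower bound in \eqref{basic3}, and the upper bound is clear.
\end{prf}

Without control, $p_0\ge e^{-\rho}$ is a classical bound for $p$-functions (cf.~\cite{Bloomfield}).

Next we consider $n$ devices, indexed by $V=\{1,\dots,n\}$. Device $j$ has its own data $\lambda_j,\mu_j,l_j$ satisfying \eqref{Assp}, and $\bar F_j,\kappa_j,\rho_j$ are defined by \eqref{notation}. Let $F_j=1-\bar F_j$. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes of points $(s,r)\in(0,\infty)^2$ with intensities $\lambda_j\,ds\,F_j(dr)$. We take a filtration $(\mathcal F_t)$ to which they are adapted, such that their points after time $t$ are independent of $\mathcal F_t$.

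\begin{definition}
\label{D:policy}
A nonanticipating policy is an adapted, right continuous process $S(t)\subseteq V$, the set of good devices, with $S(0)=V$ and the following property. Device $j$ fails exactly at those points $(s,r)\in\Pi_j$ for which $j\in S(s^-)$, and it then becomes good again at some time in $(s,s+r]$.
\end{definition}

Here $r$ is the natural duration of the repair. The policy may shorten it using any information on the past of all the devices.

Impulse policies are a special case. At each of its impulse times, a failed device is replaced with the prescribed probability, using independent random choices. The devices are then independent. Decomposing according to the last failure shows that the probability of being good solves \eqref{Volterra}, and so equals $p_0(t)$, away from the impulse times.

Performance is measured by a function $g$ of the set of good devices. We call $g$ \emph{submodular} if
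\[
g(S)-g(S\setminus j)\ge g(S')-g(S'\setminus j)\qquad\text{whenever } j\in S\subseteq S'.
\]
Examples are the parallel structure $g(S)=\mathbf 1_{\{S\ne\emptyset\}}$ and the delivered capacity $\min\{C,\sum_{j\in S}c_j\}$ with $C,c_j\ge0$. Put
\[
a_j=\frac1{1+\rho_j},\qquad w_j=\frac1{\rho_j},
\]
and let $S_\infty$ contain each $j$ independently with probability $a_j$. We compare
\[
A_T=\frac1T\int_0^T\E\,g(S(t))\,dt\qquad\text{with}\qquad A^0=\E\,g(S_\infty).
\]
Without control, $A_T\to A^0$ as $T\to\infty$.

\section{The Largest Possible Loss}
\label{sec:loss}

Let $X_0,X_1,\dots,X_n$ be independent exponential variables with rates $1,\rho_1,\dots,\rho_n$, and set
\[
Y(x)=\{j\in V: X_j>x\},\qquad S^*=Y(X_0).
\]
The set $S^*$ has the same marginals as $S_\infty$, but all devices are compared with the same clock $X_0$. We first show that no policy performs worse than $S^*$.

\begin{theorem}
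\label{T:clock}
Let $g$ be nondecreasing and submodular. For every nonanticipating policy and every $T>0$, we have $A_T\ge\E\,g(S^*)$.
\end{theorem}

\begin{prf}
Define
\[
M(S)=\E\,g(S\cap S^*),\qquad \phi_j(S)=M(S)-M(S\setminus j).
\]
The function $M$ is nondecreasing and submodular, being an average of such functions. In particular $\phi_j\ge0$, and $\phi_j(S)=0$ for $j\notin S$. Conditioning on which of $X_0$ and $X_j$, $j\in S$, is the smallest gives
\[
\Bigl(1+\sum_{j\in S}\rho_j\Bigr)M(S)=g(S)+\sum_{j\in S}\rho_jM(S\setminus j),
\]
that is,
\begin{equation}
g(S)=M(S)+\sum_{j=1}^n\rho_j\phi_j(S). \label{resolvent}
\end{equation}

Fix $t$. List the devices that are down at time $t$ as $j_1,\dots,j_m$, in the order of their last failure times $s_1<\dots<s_m$. These times are almost surely distinct. Put $V_k=V\setminus\{j_1,\dots,j_{k-1}\}$. Since device $j_i$ is down throughout $[s_i,t]$, we have $j_k\in S(s_k^-)\subseteq V_k$. By submodularity,
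\begin{align*}
M(V)-M(S(t))&=\sum_{k=1}^m\phi_{j_k}(V_k)\le\sum_{k=1}^m\phi_{j_k}(S(s_k^-))\\
&\le\sum_{j=1}^n\ \sum_{(s,r)\in\Pi_j}\phi_j(S(s^-))\,\mathbf 1_{\{s\le t<s+r\}}.
\end{align*}
The summands in the last line are predictable. The compensation formula \cite[Chapter~VIII]{Bremaud} therefore allows us to replace $\Pi_j$ by its intensity under the expectation, and
\[
M(V)-\E\,M(S(t))\le\sum_{j=1}^n\int_0^t\kappa_j(t-s)\,\E\,\phi_j(S(s))\,ds.
\]
Integrate over $0\le t\le T$. Using $\phi_j\ge0$, $\int\kappa_j=\rho_j$ and \eqref{resolvent}, we obtain
\[
T\,M(V)\le\int_0^T\E\Bigl[M(S(s))+\sum_j\rho_j\phi_j(S(s))\Bigr]ds=T A_T.
\]
Since $M(V)=\E\,g(S^*)$, the theorem follows.
\end{prf}

For identical devices in parallel under a common impulse policy, the theorem reads
\[
\frac1T\int_0^T\hat p_1(t)^n\,dt\le\int_0^\infty e^{-x}(1-e^{-\rho x})^n\,dx=\prod_{k=1}^n\frac{k\rho}{1+k\rho}.
\]
The case $n=1$ confirms that a single device never loses availability in the long run. The case $n=2$ bounds the running cost in \eqref{cost}.

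Our main result follows from a comparison of $S^*$ with $S_\infty$.

\begin{theorem}
\label{T:main}
Let $g$ be nonnegative, nondecreasing and submodular. For every nonanticipating policy and every $T>0$,
\begin{equation}
A_T\ge\frac{H_n}{n}\,A^0. \label{main}
\end{equation}
\end{theorem}

\begin{prf}
Keep the notation of the previous proof and put $h=H_n/n\le1$. By Theorem~\ref{T:clock}, it suffices to show that $hA^0\le M(V)$. Write
\[
\Delta_j(S)=M(S\cup j)-M(S),\qquad \theta_j=h-(1-h)w_j.
\]
For $j\notin S$ we have $\PP(S_\infty=S\cup j)=w_j\,\PP(S_\infty=S)$. Hence $\E\,\phi_j(S_\infty)=w_j\,\E\,\Delta_j(S_\infty)$, and \eqref{resolvent} gives
\[
A^0=\E\,M(S_\infty)+\sum_j\E\,\Delta_j(S_\infty).
\]
Submodularity and $M(\emptyset)\ge0$ imply $M(S)\ge\sum_j\phi_j(S)$, so that
\[
\E\,M(S_\infty)\ge\sum_jw_j\,\E\,\Delta_j(S_\infty).
\]
Combining the last two relations yields
\[
hA^0\le\E\Bigl[M(S_\infty)+\sum_j\theta_j\Delta_j(S_\infty)\Bigr].
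\]
It is therefore enough to prove that, for every $S\subseteq V$,
\begin{equation}
\sum_{j\notin S}\theta_j\Delta_j(S)\le M(V)-M(S). \label{claim}
\end{equation}

Fix $S$. Relabel the devices so that $V\setminus S=\{1,\dots,m\}$ and the nonnegative numbers $\bar\gamma_j=\Delta_j(S)/a_j$, $j\le m$, are nonincreasing. Let
\[
\gamma_j(x)=\E\bigl[g\bigl((S\cap Y(x))\cup j\bigr)-g(S\cap Y(x))\bigr].
\]
The set $Y(x)$ shrinks as $x$ grows, so $\gamma_j$ is nondecreasing by submodularity. Moreover, $\bar\gamma_j$ is the mean of $\gamma_j$ under the probability density $a_j^{-1}e^{-(1+\rho_j)x}$.

Let $B_j$ be the event that $j$ is the smallest element of $S^*\setminus S$. On $B_j$ we have $g(S^*)\ge g((S\cap S^*)\cup j)$. Conditioning on $X_0=x$, we find
\begin{align}
M(V)-M(S)&\ge\sum_{j=1}^m\int_0^\infty e^{-(1+\rho_j)x}\,\gamma_j(x)\prod_{i<j}(1-e^{-\rho_ix})\,dx\nonumber\\
&\ge\sum_{j=1}^m\bar\gamma_j\,\PP(B_j). \label{Cheb}
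\end{align}
The second step is Chebyshev's inequality for two nondecreasing functions.

We now estimate the partial sums of $\PP(B_j)$. Let $k\le m$ and $Z=\max_{1\le j\le k}X_j$. Write $X_j=w_j\xi_j$ with standard exponential variables $\xi_j$. Then $\E Z$ is a convex symmetric function of $(w_1,\dots,w_k)$, so it does not increase when each $w_j$ is replaced by their average. Since $\E\max_{j\le k}\xi_j=H_k$,
\[
\E Z\ge\frac{H_k}{k}\sum_{j\le k}w_j\ge h\sum_{j\le k}w_j.
\]
The function $\psi(z)=z-1+e^{-z}$ is nonnegative, so $\psi(Z)\le\sum_{j\le k}\psi(X_j)$. Also $\E\,\psi(X_j)=w_j-a_j=w_ja_j$. Consequently,
\begin{align*}
\sum_{j\le k}\PP(B_j)=\PP(Z>X_0)&=\E Z-\E\,\psi(Z)\\
&\ge\sum_{j\le k}\bigl(a_j-(1-h)w_j\bigr)=\sum_{j\le k}\theta_ja_j.
\end{align*}
As the $\bar\gamma_j$ are nonnegative and nonincreasing, summation by parts gives
\[
\sum_{j\le m}\bar\gamma_j\PP(B_j)\ge\sum_{j\le m}\bar\gamma_j\theta_ja_j=\sum_{j\le m}\theta_j\Delta_j(S).
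\]
Together with \eqref{Cheb}, this proves \eqref{claim}.
\end{prf}

The next theorem shows that the constant cannot be improved and that submodularity cannot be dropped. Recall that a coherent structure is a nondecreasing function $g$ with values in $\{0,1\}$ that depends on every device \cite{BP}.

\begin{theorem}
\label{T:sharp}
Let $n\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item For the parallel structure, there are identical devices and a common periodic impulse policy such that $\lim_{T\to\infty}A_T\le(H_n/n+\varepsilon)A^0$.
\item For any other coherent structure, there are devices and individual impulse policies such that $\limsup_{T\to\infty}A_T\le\varepsilon A^0$.
\end{enumerate}
\end{theorem}

\begin{prf}
For the first part, take $\tau<l$ and a repair rate that vanishes on $[0,\tau]$. Apply total replacement at the multiples of $\tau$. No repair ends between two impulses, so $p_0(i\tau+s)=e^{-\lambda s}$ for $0<s\le\tau$. Thus
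\[
\lim_{T\to\infty}A_T=\frac1\tau\int_0^\tau\bigl(1-(1-e^{-\lambda s})^n\bigr)\,ds\le\frac{H_n}{\lambda\tau}.
\]
On the other hand, $\rho\le\lambda l$ gives
\[
A^0\ge1-\Bigl(\frac{\lambda l}{1+\lambda l}\Bigr)^n\sim\frac{n}{\lambda l}\qquad(\lambda\to\infty).
\]
It remains to take $\tau$ close to $l$ and $\lambda$ large.

A coherent structure that is not parallel has a minimal set $P$ with $g(P)=1$ and $|P|\ge2$, say $1,2\in P$. Give all devices $l=2$ and a repair rate that vanishes on $[0,1]$. Let the failure rate be $\lambda$ in $P$ and $e^\lambda$ outside $P$. Then $A^0\ge(1+2\lambda)^{-|P|}$.

Apply total replacement to device $1$ at the times $1,2,\dots$ and to device $2$ at the times $\frac12,\frac32,\dots$, and leave the others uncontrolled. At any $t\ge1$, the last impulse for one of these two devices was at least half a time unit earlier. So both are good with probability at most $e^{-\lambda/2}$. The system works only if both are good or some device outside $P$ is good. Hence $\limsup A_T\le e^{-\lambda/2}+ne^{-\lambda}$, which is $o(A^0)$ as $\lambda\to\infty$.
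\end{prf}

\section{The Critical Load}
\label{sec:load}

The examples above have large loads. We now ask how large the load must be for any loss to occur. Throughout this section, $n\ge2$ identical devices work in parallel under a common impulse policy, so that the system is down with probability $\hat p_1(t)^n$.

\begin{definition}
An impulse policy is harmful if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\hat p_1(t)^n\,dt>\pinf^{\,n}.
\]
The critical load $\Lambda_n$ is the infimum of $\lambda l$ over all data $(\lambda,\mu,l)$ that satisfy \eqref{Assp} and admit a harmful policy.
\end{definition}

Equivalently, a policy is harmful if the upper time average of $(1-\zeta)^n$ exceeds $1$.

\begin{theorem}
\label{T:safe}
If $\pinf\le1/n$, that is, $\rho\le1/(n-1)$, then every impulse policy satisfies
\[
\frac1T\int_0^T\hat p_1(t)^n\,dt\le\pinf^{\,n}\qquad\text{for all }T>0.
\]
\end{theorem}

\begin{prf}
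Let $m(x)=\int_0^x\kappa$, and consider a time $t$ with $\zeta(t)<0$. Put $\alpha=\sup\{s<t:\zeta(s)\ge0\}$. Since $\zeta(0)=1$ and $\zeta$ is left continuous, $\alpha<t$ and $\zeta(\alpha)\ge0$. On $(\alpha,t]$ we have $p_0<\pinf/\rho$, so \eqref{basic2} gives
\[
-\zeta(s)\ge\zeta_-(t)-m(t-s)/\rho,\qquad\alpha\le s\le t.
\]
In particular, $m(t-\alpha)\ge\rho\,\zeta_-(t)$. Therefore
\[
(\kappa*\zeta_-)(t)\ge\int_0^{m(t-\alpha)}\bigl(\zeta_-(t)-y/\rho\bigr)_+\,dy=\frac\rho2\,\zeta_-(t)^2,
\]
and \eqref{basic1} yields
\begin{equation}
\zeta_-(t)+\frac\rho2\,\zeta_-(t)^2\le(\kappa*\zeta_+)(t). \label{neg}
\end{equation}

If $s<t$ and $\zeta(t)<0<\zeta(s)$, then \eqref{basic2} gives $m(t-s)\ge\pinf\zeta(s)$. Since $\rho\le1$, we have $\pinf\ge\rho/2$. Hence, whenever $\zeta(s)>0$,
\[
\int_{\{t>s:\ \zeta(t)<0\}}\kappa(t-s)\,dt\le\rho-\pinf\zeta(s)\le\rho\Bigl(1-\frac{\zeta(s)}2\Bigr).
\]
Integrating \eqref{neg} over $\{t\le T:\zeta(t)<0\}$ and multiplying by $2/\rho$, we get
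\begin{equation}
\int_0^T\Bigl(\frac2\rho\,\zeta_-+\zeta_-^2\Bigr)dt\le\int_0^T\bigl(2\zeta_+-\zeta_+^2\bigr)\,dt. \label{balance}
\end{equation}

By \eqref{basic3}, $\zeta_-\le1/(2n-1)$. For $0\le y\le1/(2n-1)$ we claim that
\[
(1+y)^n-1\le2(n-1)y+y^2.
\]
This is an identity for $n=2$. For $n\ge3$, the function $((1+y)^n-1-y^2)/y$ is nondecreasing, so it suffices to check $y=1/(2n-1)$. There $1+2(n-1)y\ge1.8$, while $(1+y)^n$ equals $1.728$ for $n=3$ and is at most $e^{4/7}<1.8$ for $n\ge4$. This proves the claim.

Since $2(n-1)\le2/\rho$ and $(1-\zeta_+)^n\le(1-\zeta_+)^2$, it follows that
\[
(1-\zeta)^n-1\le\Bigl(\frac2\rho\,\zeta_-+\zeta_-^2\Bigr)-\bigl(2\zeta_+-\zeta_+^2\bigr).
\]
By \eqref{balance}, the integral of the right side over $[0,T]$ is nonpositive.
\end{prf}

To state the asymptotic value of $\Lambda_n$, let $\sigma_*$ be the largest number $\sigma$ for which
\begin{equation}
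\int_0^1\exp\Bigl(\frac\sigma2\min\{d,y\}^2\Bigr)dy\le1+d\qquad\text{for all }d\in[0,1]. \label{sigma}
\end{equation}
The inequality holds for small $\sigma>0$. For $\sigma=3.28$ and $d=0.915$, the exponential series shows that the left side exceeds $1.917$. Thus $0<\sigma_*<3.28$, which is all that the proofs use. Numerically, $\sigma_*\approx3.27$.

The next lemma solves the extremal problem that arises as $n\to\infty$. In its application, $\D$ is the set of times at which the control has appreciably lowered $\hat p_1$, and the integral is the rebound that follows. Condition \eqref{sigma} is the case in which $\D$ is a single interval of length $d$.

\begin{lemma}
\label{L:set}
Let $\D\subset\mathbb R$ be a bounded open set with components $I_k$, and put $x_k(t)=|I_k\cap[t-1,t]|$. Then
\[
\int_{\mathbb R\setminus\D}\Bigl[\exp\Bigl(\frac{\sigma_*}2\sum_kx_k(t)^2\Bigr)-1\Bigr]dt\le|\D|.
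\]
\end{lemma}

\begin{prf}
Let $\Psi(x)=e^{\sigma_*x^2/2}$. We use four elementary facts.
\begin{enumerate}
\item[(a)] For $L\le1$, the function $x\mapsto(\Psi(x)-1)\Psi(L-x)$ increases on $[0,L]$. Indeed, its logarithmic derivative is at least $2/x-\sigma_*(L-x)>0$.
\item[(b)] $\Psi(x)-1\le2.24\,x^2$ for $0\le x\le0.6$. This follows from convexity in $x^2$ and $\Psi(0.6)\le e^{0.5904}<1.805$.
\item[(c)] $\int_0^y\Psi\le y+y^3$ for $0\le y\le1$. Here we use $\Psi(yx)-1\le y^2(\Psi(x)-1)$ and \eqref{sigma} with $d=1$.
\item[(d)] $(\Psi(0.4)-1)\Psi(0.6)\le\Psi(0.6)-1$. This is the inequality $e^{0.08\sigma}+e^{-0.18\sigma}\le2$ at $\sigma=\sigma_*$. Its left side is convex in $\sigma$, and it holds at $\sigma=0$ and $\sigma=3.28$.
\end{enumerate}

Call a component \emph{long} if its length exceeds $0.6$, and \emph{short} otherwise. Number the long components first, from right to left, and then the short ones in any order. The integrand telescopes into $\sum_kf_k(t)$, where
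\[
f_k(t)=\bigl(\Psi(x_k(t))-1\bigr)\prod_{j<k}\Psi(x_j(t)).
\]
It suffices to show that $\int_{\mathbb R\setminus\D}f_k\le|I_k|$ for each $k$.

Let $I_k$ have length $d$ and right endpoint $r$. Outside $\D$, the function $f_k$ vanishes unless $t\in[r,r+1]$. For such $t$ put
\[
L(t)=1-\bigl|[r,t]\setminus\D\bigr|.
\]
Then $\sum_jx_j(t)\le L(t)$ and $x_k(t)\le\min\{d,L(t)\}$. The map $t\mapsto L(t)$ carries Lebesgue measure on $[r,r+1]\setminus\D$ to Lebesgue measure on a subinterval of $[0,1]$.

Suppose that $I_k$ is short. We have $f_k\le(\Psi(x_k)-1)\Psi(L-x_k)$. By (a), (b) and (c),
\begin{align*}
\int_{\mathbb R\setminus\D}f_k\,dt&\le\int_0^d(\Psi(L)-1)\,dL+(\Psi(d)-1)\int_0^{1-d}\Psi(y)\,dy\\
&\le2.24\,d\,\Bigl[d-\frac23d^2+d(1-d)^3\Bigr].
\end{align*}
The bracket is at most $\frac13+\frac{27}{256}$ for $d\le0.5$, and at most $0.36+\frac1{16}$ for $0.5\le d\le0.6$. Both numbers are below $0.44$, so the integral is at most $d$.

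Suppose that $I_k$ is long. We claim that
\begin{equation}
f_k(t)\le\Psi(\min\{d,L(t)\})-1,\qquad t\in[r,r+1]\setminus\D. \label{long}
\end{equation}
This is clear if $x_j(t)=0$ for all $j<k$. Otherwise, a long component to the right of $I_k$ meets $[t-1,t]$. It lies in $[r,t]$ because $t\notin\D$, and there is room for only one such component. In this case $L(t)>0.6$ and $x_k(t)<0.4$. By (a) and (d),
\[
f_k\le(\Psi(x_k)-1)\Psi(1-x_k)\le(\Psi(0.4)-1)\Psi(0.6)\le\Psi(0.6)-1,
\]
which proves \eqref{long}. Integrating \eqref{long} and applying \eqref{sigma} gives $\int_{\mathbb R\setminus\D}f_k\le\min\{d,1\}$.
\end{prf}

\begin{theorem}
\label{T:critical}
We have $\frac1{n-1}\le\Lambda_n\le4$ for all $n\ge2$, and
\[
\lim_{n\to\infty}n\Lambda_n=\sigma_*.
\]
\end{theorem}

\begin{prf}
\emph{Step 1: the bounds for fixed $n$.}
The lower bound follows from Theorem~\ref{T:safe}, since $\rho\le\lambda l$. For the upper bound, take $\lambda=1$, $l=4$ and total replacement with period $4.2$. For the limiting kernel $\kappa=\mathbf 1_{[0,4]}$, the solution of \eqref{Volterra} over one period is
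\[
p_0(t)=e^{-t}\quad(t\le4),\qquad p_0(4+y)=(e^{-4}+y)e^{-y}\quad(0\le y\le0.2).
\]
Hence
\begin{align*}
\int_0^{4.2}\hat p_1^{\,2}\,dt&\ge\int_0^4(1-e^{-t})^2\,dt+\int_0^{0.2}(1-e^{-4}-y)^2\,dy\\
&>2.536+0.156>4.2\cdot(4/5)^2.
\end{align*}
By Gronwall's inequality, the strict inequality persists for a repair rate that satisfies \eqref{Assp} and vanishes on $[0,4-\varepsilon]$, with $\varepsilon$ small. Since $\pinf\le4/5$, this policy is harmful for $n=2$. By Jensen's inequality it is harmful for all $n\ge2$.

\emph{Step 2: $\limsup n\Lambda_n\le\sigma_*$.}
Let $\sigma>\sigma_*$, and choose $d\in(0,1]$ for which \eqref{sigma} fails. Take $l=1$, $\lambda=\sigma/n$ and a repair rate that vanishes on $[0,1-1/n]$. Let $t_i=2i$. Let each $b_i$ be the same continuous function, equal to $0$ on $[0,1-d]$ and to $1$ on $[1-d+1/n,1]$.

All error terms below are uniform in time. Both $p_0$ and $\lambda/\pinf$ equal $1+O(1/n)$. So \eqref{zeta} gives
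\[
\omega(t_i+s)=(d-s)_++O(1/n),\qquad0<s\le2,
\]
and $\omega(t_i+s)$ is exactly zero for $d\le s\le2$. By \eqref{basic1} and \eqref{basic3}, $\zeta=\omega+O(1/n)$ on $[1,\infty)$. Using \eqref{basic1} once more, we find for $i\ge2$ and $d\le s\le2$ that
\begin{align*}
-n\zeta(t_i+s)&=\sigma(\bar F*\zeta)(t_i+s)\\
&=\frac\sigma2\min\{d,(1+d-s)_+\}^2+O(1/n).
\end{align*}
The average of $(1-\zeta)^n$ over $[t_i,t_{i+1}]$ is therefore at least
\[
\frac12\Bigl[\int_0^1\exp\Bigl(\frac\sigma2\min\{d,y\}^2\Bigr)dy+1-d\Bigr]+O(1/n).
\]
This exceeds $1$ for large $n$, and then $\Lambda_n\le\sigma/n$.

\emph{Step 3: $\liminf n\Lambda_n\ge\sigma_*$.}
Fix $0<\sigma<\sigma_*$. We show that for large $n$, depending only on $\sigma$, no policy is harmful when $\lambda l\le\sigma/n$. Rescale time so that $l=1$. By Theorem~\ref{T:safe} we may assume $\rho>1/(n-1)$, and then the mean repair time $\bar m=\rho/\lambda$ exceeds $1/4$.

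Put $\eta=n^{-1/4}$, with $n$ so large that $\eta\le1/12$ and $\lambda\le\eta^2$. Define $l'\in(0,1)$ by $\int_{l'}^1\bar F=\eta$. Since $\bar F$ is nonincreasing, $\bar F\ge\eta$ on $[0,l']$. For $T>2$ let
\[
\D=\{t\in(1,T):\zeta(t)>\eta^2\},\qquad
\vartheta=\min\{1,\zeta_+/\eta^2\},\qquad
\Theta=\int_1^T\vartheta\,dt.
\]
The set $\D$ is open, and $|\D|\le\Theta$.

Consider $t\in(2,T)$ with $\zeta(t)<0$ and a point $s\in\D\cap[t-l',t]$. Let $r$ be the right endpoint of the component of $s$. We claim that
\begin{equation}
\zeta(s)\le\frac{r-s}{l'}+11\eta. \label{ramp}
\end{equation}
Since $r\le t<T$, we have $\zeta(r)\le\eta^2$. Thus \eqref{basic1} and $|\zeta|\le1$ give $\omega(r)\le\eta^2+\lambda\le2\eta^2$. Split the integral
\[
\omega(s)=\frac{\lambda}{\pinf}\int_{s-1}^sp_0(v)\,\bar F(s-v)\,\chi(s,v)\,dv
\]
at $v=r-l'$. For $v\ge r-l'$ we have $\bar F(s-v)\le\bar F(r-v)/\eta$ and $\chi(s,v)\le\chi(r,v)$. This part is at most $\omega(r)/\eta\le2\eta$. Because $\bar F$ is nonincreasing, the other part is at most
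\begin{align*}
\frac{1+\rho}{\bar m}\int_{l'-(r-s)}^1\bar F(x)\,dx
&\le\frac{1+\rho}{\bar m}\Bigl(\bar m\,\frac{r-s}{l'}+\eta\Bigr)\\
&\le\frac{r-s}{l'}+\lambda+8\eta.
\end{align*}
Finally, $\zeta(s)\le\omega(s)+\lambda$ by \eqref{basic1}, and $2\lambda\le\eta$. This proves \eqref{ramp}.

We also have $\zeta_+=\eta^2\vartheta$ on $(1,T)\setminus\D$, and $\zeta_+\le\vartheta$ everywhere. Therefore \eqref{basic1} and \eqref{ramp} imply
\[
-n\zeta(t)\le\sigma(\bar F*\zeta_+)(t)\le\sigma\bigl(W(t)+R(t)\bigr),
\]
where, with $I_k$ the components of $\D$,
\begin{align*}
W(t)&=\frac12\sum_k\Bigl(\frac{|I_k\cap[t-l',t]|}{l'}\Bigr)^2,\\
R(t)&=11\eta\int_0^{l'}\vartheta(t-x)\,dx+\int_{l'}^1\bar F(x)\,\vartheta(t-x)\,dx.
\end{align*}
Note that $W\le\frac12$, $R\le12\eta\le1$ and $\int_2^TR\,dt\le12\eta\,\Theta$. Put $C=\sigma_*e^{3\sigma_*/2}$. By convexity, at times with $\zeta<0$,
\[
(1-\zeta)^n-1\le e^{\sigma(W+R)}-1\le\frac{\sigma}{\sigma_*}\bigl(e^{\sigma_*W}-1\bigr)+CR.
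\]
At times with $\zeta\ge0$,
\[
(1-\zeta)^n-1\le e^{-\sqrt n\,\vartheta}-1\le-\bigl(1-e^{-\sqrt n}\bigr)\vartheta.
\]
Lemma~\ref{L:set}, with time rescaled by $l'$, gives $\int_{\mathbb R\setminus\D}(e^{\sigma_*W}-1)\,dt\le|\D|\le\Theta$. Adding the estimates, we obtain
\[
\int_2^T\bigl((1-\zeta)^n-1\bigr)\,dt
\le\Bigl(\frac\sigma{\sigma_*}+12C\eta\Bigr)\Theta-\bigl(1-e^{-\sqrt n}\bigr)(\Theta-1).
\]
For large $n$ we have $\sigma/\sigma_*+12C\eta\le1-e^{-\sqrt n}$. The right side is then at most $1$ for every $T$, so the policy is not harmful.
\end{prf}

\section{Conclusion}

Free and instantaneous replacement of failed devices can lower the long-run performance of a redundant system. For nonnegative, nondecreasing, submodular performance measures on $n$ devices, the smallest fraction retained has infimum exactly $H_n/n$. For identical devices in parallel under a common impulse policy, the critical load is asymptotic to $\sigma_*/n$.

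For the quadratic running cost in \eqref{cost}, no impulse policy is harmful in the long run when the mean repair time is at most the mean time to failure, while total replacement can be harmful at $\lambda l=4$. We have not determined $\Lambda_n$ for any fixed $n$. In particular, the exact value of $\Lambda_2\in[1,4]$ remains open.

\end{document}
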